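# Modified barrier methods (polynomial and exponential complexity bounds)

Claude

*Autonomous unpublished manuscript*

On every nondegenerate linear program, Polyak's modified barrier function (MBF) method has a "hot" start: from some moment on, a few Newton steps suffice for each update of the multipliers. We study whether the method itself can reach that moment in polynomial time.

It can when the circuit constant $\chi$ of the constraint matrix is small. Suppose that the primal solution is unique and a positive dual feasible vector is given. For an explicit geometric sequence of barrier parameters every start is hot, and $O(\chi^4L^3)$ updates, each with one primal-dual Newton step, identify the solution. Here $L$ is at most proportional to the input length. The bound is polynomial for totally unimodular matrices.

In general it cannot. We construct nondegenerate linear programs with $m$ constraints, matrix entries in $\{0,\pm1,\pm2\}$ and input length $O(m^2)$, on which $2^{\Omega(m)}$ steps pass before the error in the multipliers is halved. This holds for all runs from the standard start in which each minimization can begin at the previous minimizer, provided that the parameter is not exponentially large at the start and never grows by an exponential factor in one step. After two updates with such parameters, it also holds for the primal-dual Newton method with arbitrary parameters $k\ge1$, a common primal and dual step length and a weak centrality safeguard.

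For the primal Newton method with an arbitrary line search we prove an exponential lower bound on a problem with two variables and one quadratic constraint. The corresponding question for linear programs remains open.

*Key words:* Modified barrier functions, multipliers method, hot start, circuit imbalance, Klee–Minty cube.

## Introduction

The MBF method of Polyak [17] minimizes a shifted and weighted logarithmic barrier and then uses the minimizer to update the weights, which are the Lagrange multipliers. One of its purposes was to improve the complexity of interior point methods. For a nondegenerate linear program (LP), it is shown in [17] that after a "hot" start $O(\log m)$ Newton steps halve the error, against $O(\sqrt m)$ for the classical barrier. The concluding section of [17] singles out the time needed to reach the hot start as the decisive quantity.

Convergence with a fixed parameter is now well understood [11, 19, 20]. Melman and Polyak [16] located the hot start for nondegenerate quadratic programs in terms of a condition number, leaving the earlier work to a barrier method. Variants with individual shifts [5] and primal-dual variants [9, 18] have been developed, and path following for Bregman augmented Lagrangians was studied recently in [13]. We know of no polynomial bound for the multiplier iteration of [17] itself, and of no exponential lower bound that allows its parameter to be increased adaptively. This paper gives both.

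The upper bound is governed by a circuit constant $\chi$ of the matrix, a row-sum version of the circuit imbalance [8]. If the primal solution is unique and the method starts from positive dual feasible multipliers, it can be kept hot from the first step and finishes after $O(\chi^4L^3)$ updates (Theorem 1). Degenerate vertices are allowed. For transportation problems with a fixed number of sources, unique optimal potentials and polynomially bounded integer data, the number of Newton steps is $O(\log^3m)$. The proof compares the iterates with the exponential penalty trajectory [4] by means of LP proximity [6]. Bounds that are polynomial in the subdeterminants and in the inverse accuracy are known for the related Physarum dynamics [21]. Our bound depends on the accuracy only through its logarithm.

The lower bounds show that the dependence on $\chi$ is real. Theorem 2 concerns runs in which each minimizer lies in the domain of the next MBF and the parameter makes no exponential jump. It holds regardless of how the minimizers are computed. Theorem 3 allows any increase of the parameters after the first two updates, and counts safeguarded primal-dual Newton steps. Theorem 4 treats the primal Newton method with a line search, for one quadratic constraint.

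The LP in Theorems 2 and 3 is built from the Klee–Minty cube [12], with a long shadow path as in Goldfarb [10] and a folding recursion as in Ben-Tal and Nemirovski [2]. It is known that interior trajectories can follow such a path when they start near the boundary [15] or when constraints are repeated exponentially often [7]. Central paths with exponentially many turns were constructed in [1], using data of exponential length. In our example the input is short, so interior point methods solve it in polynomial time. The harmful weights are produced by the multiplier update itself, starting from unit weights.

## 1. Problem formulation and basic assumptions

Let $A$ be an $m\times n$ matrix of rank $n$. We consider the problem

$$x^*=\operatorname{argmin}\{(p,x)\mid r(x)=Ax-q\ge0\}\tag{1}$$

and assume that its solution exists and is unique. Put $r^*=r(x^*)$ and $I^*=\{i: r_i^*=0\}$. The dual problem is to maximize $(q,u)$ over the *dual feasible* vectors, those with $A^{\mathrm T}u=p$ and $u\ge0$. Problem (1) is *nondegenerate* if $|I^*|=n$ and the dual solution is positive on $I^*$. This is not assumed in Sections 1–3.

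We write $e=(1,\dots,1)$, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Products, quotients and logarithms of vectors are componentwise. The *circuit constant* is

$$\chi=\max_B\|AA_B^{-1}\|\ge1,$$

where $A_B$ ranges over the nonsingular $n\times n$ row submatrices. If $A$ is totally unimodular, then $\chi\le n$.

For $w>0$ let $W=\operatorname{diag}w$ and $\Pi_w=A(A^{\mathrm T}WA)^{-1}A^{\mathrm T}W$. The weighted least squares solution of $Ah\approx b$ is a convex combination of the basic solutions $A_B^{-1}b_B$ (see [3]). Also, $W\Pi_w$ is symmetric and $I^*$ contains a basis. Therefore

$$\|\Pi_w\|\le\chi,\qquad |(\Pi_w)_{ij}|\le\chi\,\frac{w_j}{w_i},\qquad \|\xi\|\le\chi\max_{i\in I^*}|\xi_i|\quad\forall\xi\in\operatorname{range}A.\tag{2}$$

We need the following form of the proximity theorem of [6].

**Assertion 1.** *Let $\rho\ge0$ vanish on $I^*$, let $v$ be dual feasible and let $\xi=Ah$. If $\xi_i+\rho_i\ge-b$ for all $i$ and $\xi_i+\rho_i\le b$ on the support of $v$, where $b\ge0$, then $\|\xi\|\le\chi b$.*

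**Proof.** Let $P(\beta)$ be the problem $\min\{(p,h')\mid Ah'\ge\beta\}$. Since $x^*$ is unique, $0$ is the only solution of $P(-\rho)$. Put $\beta_i=\xi_i$ on the support of $v$ and $\beta_i=\min(\xi_i,-\rho_i)$ elsewhere. Then $\|\beta+\rho\|\le b$, and $h$ solves $P(\beta)$ by complementarity with $v$. The solution set of $P(\beta)$ has the same recession cone as $\{x^*\}$, so it is a polytope. It suffices to estimate $Ah'$ for each of its vertices $h'$.

Perturb $p$ slightly so that $h'$ solves $P(\beta)$, $0$ still solves $P(-\rho)$, and $p$ is not in the span of $n-1$ rows of $A$. For each right-hand side $\beta'$ on the segment from $-\rho$ to $\beta$ the problem is solvable. Its basic dual solutions have $n$ positive components, so its solution is unique and has the form $A_B^{-1}\beta'_B$. Each basis is optimal on a closed subsegment. The solution is therefore continuous and piecewise affine along the segment, and $\|Ah'\|\le\chi\|\beta+\rho\|$. □

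## 2. Modified barrier methods

For $u>0$ and $k>0$ the MBF is

$$F(x,u,k)=(p,x)-k^{-1}\sum_{i=1}^m u_i\ln(kr_i(x)+1),$$

with domain $\{x:e+kr(x)>0\}$. It is strictly convex, and it attains its minimum because the solution set of (1) is bounded. Given $u^0>0$ and parameters $k_s>0$, the *MBF method* is

$$x^s=\operatorname{argmin}_xF(x,u^{s-1},k_s),\qquad u^s=\frac{u^{s-1}}{e+k_sr(x^s)},\qquad s\ge1.\tag{3}$$

The standard start is $u^0=e$. For $s\ge1$ the vector $u^s$ is dual feasible, and

$$k_su^sr(x^s)=u^{s-1}-u^s.\tag{4}$$

We call a run *warm* if every $x^s$ lies in the domain of the next function, that is,

$$e+k_{s+1}r(x^s)>0.\tag{5}$$

We call the start $x^s$ *hot* if Newton's method for the next function, started at $x^s$ with unit steps, converges quadratically from its first step. A run that passes from one hot start to the next, as envisaged in [17], is warm.

We also consider primal-dual Newton steps, as in [9, 18], and we allow each constraint its own parameter. With shifts $\theta_i=1/k_i$, the optimality conditions for the MBF are

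$$A^{\mathrm T}v=p,\qquad \sigma=r(x)+\theta,\qquad v\sigma=\theta u.$$

At a point $(x,\sigma,v)$ with $\sigma>0$, $v>0$ and $A^{\mathrm T}v=p$, the Newton direction is given by

$$A^{\mathrm T}\Delta v=0,\qquad \sigma+\Delta\sigma=r(x+\Delta x)+\theta,\qquad \sigma\Delta v+v\Delta\sigma=\theta u-v\sigma.\tag{6}$$

Start with $\sigma=r(x^0)+e/k_1$ and $v=u^0$. At step $s$ take $u=v$, $\theta=e/k_{s+1}$ and the full step. This gives the *one-step MBF method*

$$w=\frac{u^{s-1}}{e+k_sr(x^{s-1})},\qquad x^s=\operatorname{argmin}_x\sum_iw_ir_i(x)^2,\qquad u^s=u^{s-1}-k_swr(x^s).\tag{7}$$

Each update costs one weighted least squares problem. Its normal equations give $A^{\mathrm T}u^s=A^{\mathrm T}u^{s-1}$.

## 3. Basic theorem

Let a dual feasible $u^0>0$ and any $x^0$ be given. Choose $L\ge30$ so that $M=\exp L$ has two properties:

- the numbers $m$, $\chi$ and $\|r(x^0)\|$ are at most $M$;
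- all positive components of $u^0$, of $r^*$ and of the vertices of the dual feasible set lie in $[M^{-1},M]$.

For rational data one can take $L$ proportional to the input length of $A,p,q,x^0,u^0$. Throughout this section $\chi$ may be replaced by any upper bound for it.

**Lemma 1.** *Let $u>0$ be dual feasible and $\ln u=-\rho-\xi-\zeta$, where $\rho\ge0$ vanishes on $I^*$, $\xi\in\operatorname{range}A$ and $\|\zeta\|\le2L$. Then $\|\ln u+\rho\|\le9\chi L$.*

**Proof.** Let $u^*$ be an optimal dual vertex. We have $(u-u^*,\xi)=0$ and $(u-u^*,\rho)=(u,\rho)\ge0$. Hence

$$\sum_i(u_i-u_i^*)(\ln u_i+\zeta_i)\le0.$$

A term is negative only if $u_i$ lies between $u_i^*$ and $\exp(-\zeta_i)\in[M^{-2},M^2]$. Such a term is at least $-3LM^2$ when $u_i^*>0$, and at least $-M^2$ when $u_i^*=0$. So every term is at most $3LM^3$, which forces $u_i\le M^5$. Thus $\rho+\xi\ge-7Le$.

The vector $u$ is a convex combination of at most $m$ dual vertices plus a nonnegative vector. So some vertex $v$ satisfies $v\le mu$. On its support $u_i\ge M^{-2}$, and hence $\rho_i+\xi_i\le4L$. Assertion 1 gives $\|\xi\|\le7\chi L$, and the claim follows. □

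**Theorem 1.** *Let (1) have a unique solution, and let $u^0>0$ be dual feasible. Put*

$$\eta=\frac{10^{-5}}{\chi^2L},\qquad \delta=100\eta^2,\qquad k_s=M^{-5}(1+\delta)^{s-1},$$

*and let $N$ be the last index with $k_N\le M$. Then $N=O(\chi^4L^3)$, and the following hold for both methods (3) and (7).*

(a) *For $1\le s\le N$ the iterates are well defined, $u^s$ is positive and dual feasible, and $\|r(x^s)-r^*\|\le\eta/k_s$.*

(b) *$I^*=\{i:k_Nr_i(x^N)\le\eta\}$, and $(p,x^*)-(q,u^N)\le M^{-1}$.*

(c) *In method (3) every start $x^{s-1}$, $1\le s\le N$, is hot. The $j$-th Newton iterate $x$ for $F(\cdot,u^{s-1},k_s)$ satisfies $k_s\|r(x)-r(x^s)\|\le2^{-2^j}$.*

**Proof.** We have $N\le1+6L/\ln(1+\delta)\le7L/\delta$. Since $L\ge30$, we also have $M^{-4}\le\eta/(4\chi)$.

(a) Put $g^s=k_s(r(x^s)-r^*)$, which lies in $\operatorname{range}A$. Put $\bar g^s=g^s$ for method (3) and $\bar g^s=k_s(r(x^{s-1})-r^*)$ for method (7). In both methods

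$$u^s=u^{s-1}\,\frac{e+\bar g^s-g^s}{e+k_sr^*+\bar g^s}.\tag{8}$$

We prove by induction that $\|g^s\|\le\eta$ and $\|\bar g^s\|\le2\eta$. Note that $k_1\|r(x^0)-r^*\|\le2M^{-4}\le\eta$.

Suppose that the bounds hold at the steps $\nu<s$. Take logarithms in (8) and use $|\ln(1+t)-t|\le t^2$ for $|t|\le\frac12$. With $a=k_\nu r_i^*$ we obtain

$$\ln\frac{u_i^{\nu-1}}{u_i^\nu}=\Big[\ln(1+a)-\bar g_i^\nu\frac a{1+a}\Big]+g_i^\nu+E_i^\nu,\qquad|E_i^\nu|\le13\eta^2.$$

The bracket vanishes for $i\in I^*$. It is always at least $\frac12\ln(1+a)$, because $a/(1+a)\le\ln(1+a)$.

Let $\rho$ be the sum of the brackets over $\nu<s$. The sum of the $g^\nu$ lies in $\operatorname{range}A$. The errors add up to at most $13N\eta^2\le L$, and $\|\ln u^0\|\le L$. Lemma 1 therefore gives

$$\|\ln u^{s-1}+\rho\|\le9\chi L.\tag{9}$$

Let $J=\{j:k_sr_j^*>\eta/(2\chi)\}$. If $j\in J$, then $k_s>2k_1$, because $k_1r_j^*\le M^{-4}$. Hence $\sum_{\nu<s}k_\nu=(k_s-k_1)/\delta\ge k_s/(2\delta)$, and

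$$\rho_j\ge\frac12\sum_{\nu<s}\ln\Big(1+\frac{k_\nu}{k_s}\,\frac\eta{2\chi}\Big)\ge\frac{\eta}{16\chi\delta}\ge62\chi L.\tag{10}$$

For $\|g\|\le2\eta$ put $w(g)=u^{s-1}/(e+k_sr^*+g)$. By (9) and (10),

$$w_j(g)/w_i(g)\le4\exp(-44\chi L)\le4M^{-44}\qquad(j\in J,\ i\in I^*).$$

Write $r^*=r'+r''$, where $r''$ is the part supported on $J$. The three estimates (2) give

$$k_s\|\Pi_{w(g)}r'\|\le\tfrac12\eta,\qquad k_s\|\Pi_{w(g)}r''\|\le M\cdot\chi^2m\cdot4M^{-44}\cdot M\le\tfrac12\eta.$$

Thus

$$k_s\|\Pi_{w(g)}r^*\|\le\eta\qquad\text{whenever }\|g\|\le2\eta.\tag{11}$$

In method (7) we have $\|\bar g^s\|\le(1+\delta)\eta$, and the least squares residual is $r(x^s)=r^*-\Pi_{w(\bar g^s)}r^*$. So $\|g^s\|\le\eta$ by (11), and $u^s>0$ by (8).

For method (3), consider the continuous map $g\mapsto-k_s\Pi_{w(g)}r^*$. By (11) it sends the set $\{g\in\operatorname{range}A:\|g\|\le\eta\}$ into itself, so it has a fixed point $g$. Define $x$ by $k_s(r(x)-r^*)=g$, and let $w=w(g)$. Then $A^{\mathrm T}(wr(x))=0$, and

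$$A^{\mathrm T}w=A^{\mathrm T}(u^{s-1}-k_swr(x))=p.$$

This says that $x$ is stationary for $F(\cdot,u^{s-1},k_s)$. Hence $x=x^s$ and $g=g^s$, and the induction is complete.

(b) We have $k_N\ge M/2$, so $k_Nr_j^*\ge\frac12$ for $j\notin I^*$. Together with (a), this gives the formula for $I^*$. Every $j\notin I^*$ belongs to $J$ at step $N$. The derivation of (9) also applies to $u^N$, with a larger $\rho$, so (10) gives $u_j^N\le M^{-53}$. The gap equals $(r^*,u^N)\le mM^{-52}\le M^{-1}$.

(c) Let $y$, $y^+$ and $\hat y$ be the values of $e+k_sr$ at a Newton iterate, at its successor and at $x^s$. Put $w=u^{s-1}/y^2$. Since $p=A^{\mathrm T}(u^{s-1}/\hat y)$, the Newton equation reads

$$A^{\mathrm T}W\big[(y^+-\hat y)+(y-\hat y)^2/\hat y\big]=0.$$

Hence $y^+-\hat y=-\Pi_w[(y-\hat y)^2/\hat y]$. By (a) we have $\hat y\ge\frac12e$, so

$$\|y^+-\hat y\|\le2\chi\|y-\hat y\|^2.$$

At $x^{s-1}$ we have $\|y-\hat y\|\le3\eta\le1/(4\chi)$. So all iterates stay in the domain, and the stated estimate follows. □

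**Corollary 1.** *Under the assumptions of Theorem 1, if $A$ is totally unimodular, then method (7) determines $x^*$ exactly in $O(n^4L^3)$ Newton steps and one further linear solve.* □

**Corollary 2.** *Consider a balanced transportation problem with $S$ sources and $D$ sinks, positive integer supplies and demands, and integer costs, all at most $U$ in absolute value. Suppose that the optimal potentials are unique once one of them is fixed. Then method (7) determines them in $O(S^4\log^3(2SDU))$ Newton steps and one further linear solve.*

**Proof.** Take the potentials as $x$, so that the flows are the multipliers. A row of $AA_B^{-1}$ has entries $\pm1$ along a path in a spanning tree of the bipartite graph, and zeros elsewhere. So $\chi\le2S-1$. Basic flows and optimal reduced costs are integers bounded by $2SU$. Take $x^0=0$, and let $u^0_{ij}$ be the product of supply $i$ and demand $j$ divided by the total supply. Then $L=O(\log(2SDU))$. □

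The best general bound for interior point methods on this problem grows like $\sqrt{S+D}$, up to logarithms [14]. For fixed $S$, Corollary 2 replaces it by a power of a logarithm.

## 4. A linear program with a long MBF trajectory

Let $d\ge24$ be an integer, and put

$$l=20d,\quad \varepsilon=2^{-l},\quad \omega=2^{1-d},\quad \gamma_0=8\omega,\quad \gamma_j=8^{-j}\gamma_0/\varepsilon\quad(1\le j\le d).$$

In particular $\gamma_d=2^{16d+4}$. The variables are $x_1,\dots,x_d,y_1,\dots,y_l$, with the conventions $x_{d+1}=0$ and $y_{l+1}=x_1$. Problem $\mathrm{LP}_d$ is to minimize

$$-x_1+\varepsilon\sum_{j=2}^dx_j+\sum_{i=1}^ly_i$$

subject to the *cube constraints*

$$r_j^\pm=\gamma_j\pm x_j+2x_{j+1}\ge0,\qquad j=1,\dots,d,$$

and the *chain constraints*

$$r_0^c=\gamma_0-y_1\ge0,\qquad r_i^c=2y_i-y_{i+1}\ge0,\quad i=1,\dots,l.$$

It has $n=21d$ variables, $m=22d+1$ constraints and input length $O(d^2)$. We continue to write $x$ for the whole vector of variables.

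Denote the multipliers of $r_j^+$, $r_j^-$ and $r_i^c$ by $a_j$, $b_j$ and $h_i$, and put $z=h_0-1$. The dual equations are equivalent to

$$h_i=1+2^{-i}z,\qquad a_1-b_1=\varepsilon z,\qquad a_{j+1}-b_{j+1}=\varepsilon-2(a_j+b_j).\tag{12}$$

The dual problem is to minimize

$$\Phi(u)=-(q,u)=\gamma_0h_0+\sum_{j=1}^d\gamma_j(a_j+b_j)\ge0.$$

The problem is nondegenerate. Indeed, the $n$ independent equations $r_j^-=0$ ($j\ge1$) and $r_i^c=0$ ($i\ge1$) determine a point with $x_j>0$ and $y_1=\varepsilon x_1<\gamma_0/6$. All other constraints are strict there. The vector $u^*$ with $a_j=0$, $b_j=\varepsilon$ and $h_i=1-2^{-i}$ is dual feasible, and it is positive exactly on the active constraints. Note that $h_0^*=0$ and $\|e-u^*\|=1$.

On $[-1,1]$ define

$$t_1(z)=z,\qquad t_{j+1}(z)=1-2|t_j(z)|,\qquad t_j^\pm=\max(\pm t_j,0).$$

All these functions take values in $[-1,1]$. We call a dual feasible vector $v>0$ *trapped* if $|z|\le1$ and

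$$|a_j/\varepsilon-t_j^+(z)|\le2^{-5d},\qquad|b_j/\varepsilon-t_j^-(z)|\le2^{-5d},\qquad j=1,\dots,d.\tag{13}$$

**Lemma 2.** *If $v$ and $v'$ are trapped and $|z(v)-z(v')|\ge2\omega$, then $v_i'\ge2^{3d}v_i$ for some cube constraint $i$.*

**Proof.** The only zero of $t_1$ is $0$. For $j\ge2$ the zeros of $t_j$ are the odd multiples of $2^{1-j}$. The function $t_j$ changes sign at each zero, and $|t_j|$ equals $2^{j-1}$ times the distance to the nearest zero. The midpoint of two consecutive zeros of $t_j$ is a zero of some $t_i$ with $i<j$. Every multiple of $\omega$ in $(-1,1)$ is a zero of one of $t_1,\dots,t_d$.

Write $z=z(v)$ and $z'=z(v')$. Let $I$ consist of the points of the closed interval between $z$ and $z'$ whose distance from $z'$ is at least $\omega/2$. It has a multiple of $\omega$ in its interior. Take the least $j$ for which $t_j$ has a zero $z_0\in I$. By the midpoint property, $z_0$ is its only zero in $I$.

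Suppose that $t_j$ had a zero at a distance less than $\omega/2$ from $z'$. Moving from that zero toward $z_0$ by $2^{1-j}\ge\omega$ would give a zero in $I$ of some $t_i$ with $i<j$. This contradicts the choice of $j$.

So $|t_j(z')|\ge\omega/2=2^{-d}$ and $t_j(z)t_j(z')\le0$. One of $t_j^\pm$ therefore vanishes at $z$ and is at least $2^{-d}$ at $z'$. By (13), the corresponding ratio $v_i'/v_i$ is at least $2^{4d}-1$. □

**Lemma 3.** *Suppose that $r_j^\pm(x)\ge-1$ for all $j$.*

(a) *Then $|\varepsilon x_1|\le\gamma_0/4$.*

(b) *Let $v>0$ be dual feasible with $|z|\le1$, and let $v_ir_i(x)\le P\varepsilon$ for all cube constraints. Then the left sides in (13) are at most $2^{-15d}P$. In particular, $v$ is trapped if $P\le2^{10d}$.*

**Proof.** We have $|x_j|\le\gamma_j+2x_{j+1}+1$. Downward induction gives $|x_j|\le2\gamma_j$, which proves (a).

It follows that $\frac12(r_j^++r_j^-)=\gamma_j+2x_{j+1}\ge\gamma_j/2$. Hence

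$$\mu_j=\min(a_j,b_j)/\varepsilon\le\mu=2P/\gamma_d.$$

Put $\tau_j=(a_j-b_j)/\varepsilon$. By (12), $\tau_1=z$ and $\tau_{j+1}=1-2|\tau_j|-4\mu_j$. Therefore $|\tau_j-t_j(z)|\le4\mu(2^{j-1}-1)$. The numbers $a_j/\varepsilon$ and $b_j/\varepsilon$ equal $\max(\pm\tau_j,0)+\mu_j$. So the left sides in (13) are at most $2^{d+1}\mu\le2^{-15d}P$. □

Consider a step of (3) with $k_s\ge1$. Then $r(x^s)>-e$, and $u^sr(x^s)\le u^{s-1}$ by (4), so Lemma 3 is available. Write $z_s=z(u^s)$. The chain constraints satisfy

$$\sum_{i=0}^l2^{-i}r_i^c=\gamma_0-\varepsilon x_1.$$

If $u^{s-1}$ is dual feasible, or if $u^{s-1}=e$ and $z_{s-1}=0$, then (4), (12) and Lemma 3(a) give

$$(z_{s-1}-z_s)\sum_{i=0}^l\frac{4^{-i}}{h_i^s}=k_s(\gamma_0-\varepsilon x_1^s)\in\Big[\tfrac34k_s\gamma_0,\ \tfrac54k_s\gamma_0\Big].\tag{14}$$

**Lemma 4.** *Let $u^0=e$ and $1\le k_1,k_2\le2^{d/4}$. Then the cube components of $u^1$ are at most $2^{6d}\varepsilon$, the vector $u^2$ is trapped, and $-\frac18\le z_2\le0$.*

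**Proof.** By (14), $z$ decreases in both steps. So $h_0\le1$, and the sum in (14) is at least $1$. The total decrease is at most $\frac52\,2^{d/4}\gamma_0\le\frac18$. Lemma 3(b) with $P=1/\varepsilon=2^{20d}$ bounds the cube components of $u^1$ by $(1+2^{5d})\varepsilon$. A second application, with $P=2^{6d}$, shows that $u^2$ is trapped. □

## 5. Lower bounds in Linear Programming

**Theorem 2.** *Apply the MBF method (3) to $\mathrm{LP}_d$ from either of the following starts:*

(i) *$u^0=e$, with $k_1,k_2\ge1$;*

(ii) *a trapped $u^0$ with $-\frac18\le z_0\le0$.*

*Let the parameters be any positive numbers with $k_1\le2^{d/8}$ and $k_{s+1}\le2^{d/8}k_s$. If the run is warm, then*

$$\|u^s-u^*\|>\tfrac12\qquad\text{for all }s\le2^{d/2-11}.$$

**Proof.** Put $s_0=2$ in case (i) and $s_0=0$ in case (ii). By Lemma 4 or by assumption, $u^{s_0}$ is trapped and $-\frac18\le z_s\le0$ for $s\le s_0$. In particular $\Phi(u^{s_0})\le2\gamma_0$.

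For $s>s_0$ both $u^{s-1}$ and $u^s$ are dual feasible, so (4) gives

$$\Phi(u^{s-1})-\Phi(u^s)=(r(x^s),u^{s-1}-u^s)=\frac1{k_s}\sum_i\frac{(u_i^{s-1}-u_i^s)^2}{u_i^s}.$$

Thus $\Phi(u^s)\le2\gamma_0$ for all $s\ge s_0$. It follows that $h_0^s\le2$ and that the cube components of $u^s$ are at most $2\cdot8^d\varepsilon$. Keep only the term of $h_0$ in the last sum, add over the steps and apply the Cauchy–Schwarz inequality. This gives

$$(z_s-z_{s_0})^2\le4\gamma_0\sum_{\nu\le s}k_\nu.\tag{15}$$

We show by induction that

$$k_s\le2^{d/2}(1-2^{-3d})^{-s}\le2^{d/2+1}\qquad\text{for }s\le2^{d/2-11}.\tag{16}$$

As long as (16) holds, the right side of (15) is at most $\frac1{16}$. Hence

$$-\tfrac38\le z_s\le\tfrac14.\tag{17}$$

For $s\le4$, (16) follows from the assumptions on the parameters. Let $s\ge4$ and consider $k_{s+1}$. If $k_{s-1}<1$ or $k_s<1$, then $k_{s+1}\le2^{d/4}$.

Otherwise Lemma 3(b), with $P=2\cdot8^d$, shows that $u^{s-1}$ and $u^s$ are trapped. By (17) the sum in (14) is less than $3$, so $z_{s-1}-z_s\ge\gamma_0/4=2\omega$. Lemma 2 then gives a constraint with

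$$1+k_sr_i(x^s)=u_i^{s-1}/u_i^s\le2^{-3d}.$$

Condition (5) for this constraint forces $k_{s+1}<k_s/(1-2^{-3d})$. This proves (16). Finally, (17) gives $h_0^s\ge\frac58$, whereas $h_0^*=0$. □

**Remark 1.** A start of type (ii) with input length $O(d^2)$ is obtained from (12) by taking $z=0$ and $\min(a_j,b_j)=2^{-7d}\varepsilon$. So Theorem 2 also covers the geometric sequences of Theorem 1, which begin with a very small parameter. Hadamard's inequality gives $\chi=2^{O(d)}$ for $\mathrm{LP}_d$. Warm runs of this kind therefore need $\chi^{\Omega(1)}$ updates, and no bound polynomial in $m$, $L$ and $\log\chi$ holds for them.

The primal-dual method is not restricted by (5), because it carries the shifted slacks as separate variables. It can raise the parameters at any time and by any amount. The next theorem shows that this freedom does not help.

**Theorem 3.** *On $\mathrm{LP}_d$ make two steps of (3) from $u^0=e$ with $1\le k_1,k_2\le2^{d/4}$, and put $(x,\sigma,v)=(x^2,\ r(x^2)+e/k_2,\ u^2)$. Continue with steps*

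$$(x,\sigma,v):=(x,\sigma,v)+t(\Delta x,\Delta\sigma,\Delta v)$$

*along the Newton direction (6). At every step let $\theta$, $u$ and $t$ be chosen in any way, subject to the following conditions:*

(i) *$0<\theta\le e$;*

(ii) *$0<u\le2^d\bar v$, where $\bar v$ is the componentwise maximum of $u^1$ and all iterates $v$ so far;*

(iii) *$v\sigma\ge2^{-d}\theta u$ at the beginning of the step;*

(iv) *$0<t\le1$, and $\sigma$ and $v$ remain positive.*

*Then $\|v-u^*\|>\frac12$ during the first $2^{d-4}$ steps.*

Condition (i) allows individual parameters $k_i\ge1$. Condition (ii) allows full, damped, delayed or omitted multiplier updates. Condition (iii) is a one-sided centrality safeguard with an exponentially small constant.

**Proof.** After each step, $\sigma-r(x)$ is a convex combination of its old value and $\theta$. So $0\le\sigma-r(x)\le e$ throughout. In particular $r(x)>-e$ and $vr(x)\le v\sigma$.

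We show by induction that the iterates $v$ are trapped, that $v_i\sigma_i\le2^{8d}\varepsilon$ for the cube constraints, and that each step changes $z$ by less than $2\omega$. At the start $v\sigma=u^1/k_2$, and the first two claims follow from Lemma 4.

Consider a step, and assume the claims up to its beginning. Then $|z|\le\frac38$, and the cube components of $\bar v$ are at most $2^{6d}\varepsilon$. Fix a cube constraint and put

$$\alpha=\Delta v_i/v_i,\qquad\beta=\Delta\sigma_i/\sigma_i,\qquad\kappa=\theta_iu_i/(v_i\sigma_i).$$

By (6) and (iii), $\alpha+\beta=\kappa-1$ and $0<\kappa\le2^d$. For $0\le t'\le t$, the product at step length $t'$ is

$$v_i\sigma_i(1+t'\alpha)(1+t'\beta)\le v_i\sigma_i\Big(1+\frac{t'(\kappa-1)}2\Big)^2\le\max\{v_i\sigma_i,\ 2^d\theta_iu_i\}\le2^{8d}\varepsilon.\tag{18}$$

Since $t'\beta>-1$, we also have

$$1+t'\alpha=1+t'(\kappa-1)-t'\beta<2^d+1.\tag{19}$$

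Suppose that the step changes $z$ by at least $2\omega$. Choose $t'$ at which the change is exactly $2\omega$. By (18) and Lemma 3(b), the vector $v+t'\Delta v$ is trapped. By Lemma 2, one of its cube components has grown by a factor of at least $2^{3d}$. This contradicts (19).

So the change is less than $2\omega$, and the new iterate is trapped by (18) and Lemma 3(b). After at most $2^{d-4}$ steps $z$ has changed by at most $\frac14$, so $h_0\ge\frac58$. □

## 6. Newton Modified Barrier Method with a line search

After an accepted multiplier update, the method of [17, Section 6] applies the primal Newton method with a line search, starting from the previous minimizer. With a curved constraint this can take exponential time, whatever the line search. Consider

$$\min\Big\{f_0(x)=\tfrac12(x_1-2)^2+\tfrac12(x_2+\tfrac12)^2\ \Big|\ f_1(x)=H(x_2-\tfrac12x_1^2)\ge0\Big\}.\tag{20}$$

The solution is $x^*=(1,\frac12)$, with $u^*=1/H$, and the standard second order conditions hold. For integer $H$ the input length is $O(\log H)$. The MBF and the method (3) are defined as before, with $f_0$ and $f_1$ in place of $(p,x)$ and $r$.

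**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all large $H$. Let $(x^1,u^1)$ be obtained from $u^0=1$ with $1\le k_1\le H^{1/16}$, and let $k_2\ge1$. Apply Newton's method to $F(\cdot,u^1,k_2)$ from $x^1$, with any step lengths in $(0,1]$ that keep the iterates in the domain. During the first $cH^{1/16}$ steps the iterates stay at a distance of at least $cH^{-1/16}$ from $x^*$ and from the minimizer.*

**Proof.** Up to a constant, $F=f_0-w\ln\sigma$, where $w=u/k$ and $\sigma=x_2-\frac12x_1^2+1/(kH)$. The minimizer is $(2/(1+\lambda),\ \lambda-\frac12)$, where $\lambda=w/\sigma$ solves

$$\lambda\big(\varphi(\lambda)+1/(kH)\big)=w,\qquad\varphi(\lambda)=\lambda-\tfrac12-2(1+\lambda)^{-2}.$$

Here $\varphi$ is increasing, $\varphi(1)=0$, and $1\le\varphi'\le\frac32$ on $[1,\infty)$.

In the first minimization $w=1/k_1$, which gives $1+1/(4k_1)\le\lambda<2$. So $x^1$ is strictly feasible, and

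$$\tfrac23<x_1^1\le1-1/(12k_1),\qquad x_2^1<\tfrac32,\qquad u^1=\lambda/H.$$

In the second minimization $w\le2/H$, and the minimizer is within $O(1/H)$ of $x^*$.

Let $a=(2,-\frac12)$ and $\ell(x)=x_1+x_2-\frac32$, so that $\ell(x^*)=0$. On the segment $\Sigma$ from $x^1$ to $a$ we have $\ell(x)=(1-x_1^1)(x_2+\frac12)$. Put $\nu=H^{-1/4}$.

At points near $\Sigma$ with $\sigma>\nu$, the gradient and the Hessian of $w\ln\sigma$ are $O(H^{-1/2})$. A full Newton step from such a point lands within $O(H^{-1/2})$ of $a$. By convexity, all iterates up to and including the first one with $\sigma\le\nu$ lie within $O(H^{-1/2})$ of $\Sigma$. They also lie in the domain, so for large $H$ they satisfy

$$\ell(x)\ge1/(30k_1),\qquad0.6\le x_1\le1.8.\tag{21}$$

Now let $0<\sigma\le\nu$ and $0\le x_1\le2$. Let $\zeta$ be the Newton direction, and put $\lambda=w/\sigma$, $\tau=\zeta_2-x_1\zeta_1$ and $\mu=\lambda(1-\tau/\sigma)$. The Newton equations are

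$$(1+\lambda)\zeta_1=2-x_1-\mu x_1,\qquad\zeta_2=\mu-\tfrac12-x_2.$$

They give

$$\tau=\mu\Big(1+\frac{x_1^2}{1+\lambda}\Big)-\Big(x_2+\frac12\Big)-\frac{x_1(2-x_1)}{1+\lambda}.$$

If $\tau>0$, then $\mu>\frac1{20}$, and hence $\tau<\sigma<20w$. In every case $\sigma+t\tau\le\max(\sigma,40w)\le\nu$ for $0<t\le1$.

The new value of $\sigma$ is $\sigma+t\tau-\frac12t^2\zeta_1^2$, and it is positive. So it is again at most $\nu$, and $|t\zeta_1|\le\sqrt{2\nu}$. The step therefore has length $O(H^{-1/8})$.

For small $c$, a total of $cH^{1/16}$ such steps from a point satisfying (21) keeps $0\le x_1\le2$ and $\ell(x)\ge H^{-1/16}/60$. The claim follows. □

## 7. Some concluding remarks

The two sides of the paper describe the same quantity, the factor by which the parameter can be raised without leaving the domain or the Newton region. Under the assumptions of Theorem 1, a factor $1+\Omega(\chi^{-4}L^{-2})$ is available throughout the run. On $\mathrm{LP}_d$, a multiplier grows exponentially whenever the trajectory passes a few vertices. This places the minimizer next to the boundary of the domain and leaves a factor of only about $1+2^{-3d}$.

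Theorem 1 does not improve the best general bounds for linear programming, and we have not optimized its exponents. Its assumptions can be met by adding bounds on the variables and perturbing $p$ lexicographically. These changes preserve total unimodularity and keep $L$ polynomial in the input length. We do not know whether the theorem holds without perturbation when the primal solution is not unique.

The lower bounds do not exclude hybrid methods that follow the classical central path and switch to the MBF only near the solution, as proposed in [17]. They show that, for the classes of Theorems 2 and 3, the multiplier updates cannot replace that first phase.

One natural implementation remains undecided on linear programs. It raises the parameter geometrically, pulls the iterate back into the domain, and applies the primal Newton method with a line search. Theorem 4 gives an exponential lower bound for such a line search with a quadratic constraint. We have not proved one for linear constraints.
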